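# Nonconvex Symmetric Duality for Separable Programs with a *p*-adic Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a symmetric dual pair defined for every continuous kernel on a product of compact convex sets. Its feasible solutions are reply rules with integer weights (integer cycles of degree one), and weak duality holds without convexity or invexity. Suppose that the kernel is a sum of any number of blocks of oscillation at most $\rho$, linked through $k$ variables of the maximizer. We determine the primal value to within $(k+1)\rho$, and this constant is best possible for every $k$. The formula maximizes a sum of block values over the linking variables and over one further multiplier, a non-Archimedean absolute value on the integers. For $k=0$ it gives the duality gap to within $2\rho$. We deduce a multiplicity theorem for Karush–Kuhn–Tucker points and a description of all additive values between the two bounds. In an explicit example, rational and mod $p$ coefficients all give the value $0$, but the gap of $N$ copies lies between $N/2$ and $N/2+2$.

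*2020 Mathematics Subject Classification.* Primary 90C46, 49N15; Secondary 90C26, 49J35.

*Keywords.* Symmetric duality; duality gap; separable programs; minimax values; $p$-adic absolute values; self duality.

## 1. Introduction

Symmetric duality began with the quadratic programs of Dorn [6] and the convex–concave programs of Dantzig et al. [5]. Mangasarian [10] added higher-order terms to nonlinear duals, and Mond and Schechter [11] treated support functions. Gulati and Verma [7] combined these features under higher-order invexity, with games and tighter bounds as their motives. Two questions lie behind this work. What remains of symmetric duality when no convexity is assumed? How far can a better choice of constraints reduce the gap?

On compact sets, Mond–Weir type constraints have one property that needs no convexity. For a fixed move $y$ of the maximizer, their solutions $x$, counted with signs, generically add up to one. We optimize over all reply rules of this kind. This gives a symmetric pair with values $D(f)\le P(f)$ for every continuous kernel $f$.

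These numbers are the integral maxmin and minmax values of critical point theory. With coefficients in a field, the two values agree and add over independent problems; see Viterbo [16] and Wei [17]. Wei shows that they depend on the field and, by an example of Laudenbach, that they can differ over $\mathbb Z$. In Floer theory, Kawamoto and Shelukhin [8] compare integer values with field values and bound the failure of duality by a torsion depth. These results do not compute the integer value of a large sum from its blocks. For Lagrangian duality, the corresponding estimate is due to Aubin and Ekeland [1].

In this paper, we obtain such an estimate for arbitrary nonconvex–nonconcave blocks. To each non-Archimedean absolute value $\nu$ on $\mathbb Z$ we attach a symmetric pair with no gap and with value $\omega_\nu(f)$. Let $F=\sum_i f_i(x_i,y_i,v)$, where $v$ consists of $k$ variables of the maximizer and each $f_i(\cdot,\cdot,v)$ has oscillation at most $\rho$. Our main result, Theorem 4.3, is

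$$0\ \le\ P(F)-\max_{\nu,\,v}\sum_i\omega_\nu\big(f_i(\cdot,\cdot,v)\big)\ \le\ (k+1)\rho .$$

The error depends neither on the number of blocks nor on their dimensions. Thus $\nu$ acts as one more Lagrange multiplier. If only the classical field values are used, the error can grow linearly with the number of blocks. Theorems 4.5 and 4.6 give the consequences for Karush–Kuhn–Tucker (KKT) points and for additive values.

Several tools are borrowed. The normal form in Lemma 2.5 is that of Barannikov [2] and, for Novikov fields, Usher and Zhang [15]. Lemma 4.2 is modelled on cohomological proofs of the Briançon–Skoda theorem [9]. Describing large sums through additive invariants follows Strassen [14] and Mu et al. [12].

Our variables range over compact sets, whereas [7] uses orthants. For models given by constraints we obtain a limit on how tight their bounds can be. We do not claim that such models attain this limit.

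## 2. Preliminaries

A *body* is a compact convex subset of $R^n$ with nonempty interior. We allow $n=0$, in which case the boundary is empty. A *kernel* is a continuous function $f$ on a product $X\times Y\subset R^n\times R^m$ of bodies, where $x$ minimizes and $y$ maximizes. Put $\operatorname{osc}f=\max f-\min f$ and

$$f^*(y,x)=-f(x,y),\qquad (f\oplus g)\big((x,x'),(y,y')\big)=f(x,y)+g(x',y').$$

We write $N_X$ for the normal cone, $\pi_X$ for the nearest point projection, and $s(\cdot|C)$ for the support function of a nonempty compact convex set $C$.

**Definition 2.1.** *Let*
$$G(x,y)=g(x,y)+s(x|C)-s(y|C'),\qquad g\in C^1(R^n\times R^m).\tag{2.1}$$
*A point $(x,y)\in X\times Y$ is a KKT point, and $G(x,y)$ is a KKT value, if there are $w\in\partial s(x|C)$ and $z\in\partial s(y|C')$ with*
$$-\nabla_xg-w\in N_X(x),\qquad \nabla_yg-z\in N_Y(y).$$

The KKT values form a compact set.

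**Definition 2.2.** *Put $Z_0=X\times\partial Y$. A chain is a finite sum $a=\sum a_\sigma\sigma$ of singular simplices of $X\times Y$, in which simplices contained in $Z_0$ count as zero. The homology is one copy of the coefficient ring, in dimension $m$. Once $Y$ is oriented, every $m$-cycle therefore has a degree. A reply is an $m$-cycle of degree one. The level of $\sigma$ is $t(\sigma)=\max f\circ\sigma$.*

The graph of a continuous map $Y\to X$ is an integer reply. A reply in general position assigns to almost every $y$ finitely many points $x$, with weights adding up to one.

**Definition 2.3.** *Let $p$ be a prime. For $0\le\lambda<\infty$, the point $\nu=(p,\lambda)$ denotes the field $\mathbb K_\nu=\mathbb Q$ with $|r|_\nu=e^{-\lambda\operatorname{ord}_pr}$ for $r\neq0$. The point $(p,\infty)$ denotes $\mathbb K_\nu=\mathbb F_p$ with $|r|_\nu=1$ for $r\ne0$. Always $|0|_\nu=0$. The points $(p,0)$ coincide and are denoted by $0$. The set of all these points is $\mathcal T$, with the topology of pointwise convergence of $|\cdot|_\nu$ on $\mathbb Z$.*

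This is the non-Archimedean part of Berkovich's spectrum of $\mathbb Z$ [3]. It consists of one arc for each prime, joined at $0$. Every neighbourhood of $0$ contains all but finitely many arcs, so $\mathcal T$ is compact. Each $|\cdot|_\nu$ is ultrametric and is at most $1$ on integers.

For a chain over $\mathbb K_\nu$, put
$$\ell_\nu(a)=\max_\sigma\big[t(\sigma)+\log|a_\sigma|_\nu\big].\tag{2.2}$$
Then $\ell_\nu(a+b)\le\max\{\ell_\nu(a),\ell_\nu(b)\}$ and $\ell_\nu(\partial a)\le\ell_\nu(a)$. The number $\ell_0(a)$ is the largest level occurring in $a$. For $d\ge1$, define
$$\begin{aligned}\omega_\nu(f)&=\inf\{\ell_\nu(a): a\text{ is a reply over }\mathbb K_\nu\},\\ P_d(f)&=\inf\{\ell_0(a):a\text{ is an integer $m$-cycle of degree }d\}.\end{aligned}\tag{2.3}$$
Changing all levels by at most $\varepsilon$ changes these numbers by at most $\varepsilon$.

**Definition 2.4.** *A levelled complex $E$ is a chain complex of free abelian groups with a finite homogeneous basis and a real level $t(\sigma)$ for each basis element, such that*

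*(i) the basis elements occurring in $\partial\sigma$ have level at most $t(\sigma)$,*

*(ii) the homology is one copy of $\mathbb Z$, in some dimension $m$, with a chosen generator.*

*Formulas (2.2) and (2.3) define $\omega_\nu(E)$ and $P_d(E)$. We say that $E$ has depth at most $\beta\ge0$ if, for every $\nu$, every boundary $z$ over $\mathbb K_\nu$ equals $\partial b$ for some $b$ with $\ell_\nu(b)\le\ell_\nu(z)+\beta$.*

Since $E$ and its homology are free, there are an integer reply $e_0$, an integer cocycle $\varphi_0$ giving the degree, and an integer map $H_0$ with
$$\partial H_0+H_0\partial=1-e_0\varphi_0.\tag{2.4}$$
The dual complex $E^\vee$ carries the dual basis with levels $-t$. In a tensor product, levels are added.

**Lemma 2.5.** *Let $E$ and $E'$ be levelled complexes. Then*

*(i) $E$ has depth at most $\max t-\min t$,*

*(ii) $\omega_\nu(E^\vee)=-\omega_\nu(E)$ and $\omega_\nu(E\otimes E')=\omega_\nu(E)+\omega_\nu(E')$,*

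*(iii) if $E$ and $E'$ have depth at most $\beta$, so does $E\otimes E'$,*

*(iv) $\omega_\nu(E)$ is continuous in $\nu$.*

**Proof.** For (i), take $b=H_0z$.

Now fix $\nu$ and write $\ell=\ell_\nu$. Call a basis $(e_i)$ over $\mathbb K_\nu$ *orthogonal* if $\ell(\sum c_ie_i)=\max_i\ell(c_ie_i)$ for all coefficients. The given basis is orthogonal. Orthogonality is preserved when a basis vector is rescaled, or when a combination of the others with no larger $\ell$ is added to it.

Suppose $\partial\ne0$ and write $\partial e_j=\sum_i d_{ij}e_i$. Choose $(i,j)$ maximizing $\gamma=\ell(d_{ij}e_i)-\ell(e_j)$, and put $Jc=c_ie_j/d_{ij}$. Then
$$\ell(\partial c)\le\ell(c)+\gamma,\qquad \ell(Jc)\le\ell(c)-\gamma .$$
Hence $\Pi=\partial J+J\partial$ does not increase $\ell$. It is a chain projection onto the span of $e_j$ and $\partial e_j$. Replace $e_i$ by $\partial e_j$, and then replace $e_l$ by $e_l-\Pi e_l$ for $l\ne i,j$. The new basis is orthogonal, and the latter vectors span the subcomplex $\ker\Pi$. By induction we obtain an orthogonal homogeneous basis
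$$e,\ u_1,\ \partial u_1,\ \dots,\ u_r,\ \partial u_r,$$
where $e$ is a reply. Every reply has the form $e+\sum c_i\partial u_i$, so $\ell(e)=\omega_\nu(E)$.

Let $\varphi$ be the coefficient of $e$. It is a cocycle, and for $w=\omega_\nu(E)$ we have
$$\varphi(e)=1,\qquad \ell(e)\le w,\qquad \log|\varphi(\sigma)|_\nu\le t(\sigma)-w\quad\text{for all }\sigma.\tag{2.5}$$
Conversely, a reply and a cocycle satisfying (2.5) force $\omega_\nu=w$, because every reply $a$ satisfies $0=\log|\varphi(a)|_\nu\le\ell(a)-w$. Exchanging $e$ and $\varphi$ gives (2.5) for $E^\vee$ with $-w$. The pair $e\otimes e'$, $\varphi\otimes\varphi'$ gives it for $E\otimes E'$ with $w+w'$. This proves (ii).

Define $H\partial u_i=u_i$ and $Hu_i=He=0$, so that $\partial H+H\partial=1-e\varphi$. Every solution of $\partial b=\partial u_i$ contains $u_i$ with coefficient one. Depth at most $\beta$ therefore gives $\ell(u_i)\le\ell(\partial u_i)+\beta$, and $H$ raises $\ell$ by at most $\beta$. The map $e\varphi$ does not raise $\ell$. With the usual signs, $H\otimes1+e\varphi\otimes H'$ is a homotopy between $1$ and $e\varphi\otimes e'\varphi'$. It raises $\ell$ by at most $\beta$ on basis elements, and hence on all chains. Applying it to a boundary proves (iii).

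For (iv), every reply over $\mathbb K_\nu$ can be written as $a/d$, where $a$ is an integer cycle of degree $d$ and $|d|_\nu>0$. Over $\mathbb Q$ we clear denominators. Over $\mathbb F_p$ we write the reply as $e_0+\partial b$ and lift $b$. The function
$$\mu\mapsto\ell_\mu(a/d)=\ell_\mu(a)-\log|d|_\mu\tag{2.6}$$
is continuous near $\nu$ and bounds $\omega_\mu(E)$ from above. So $\omega_\nu(E)$ is upper semicontinuous. The same holds for $E^\vee$, and (ii) gives continuity. □

**Lemma 2.6.** *Identify $X$ and $Y$ with unit cubes by homeomorphisms, and divide each coordinate interval into pieces of length at most $h$. Let $E$ be the cellular complex of $(X\times Y,Z_0)$, with levels $t(\sigma)=\max_\sigma f$. As $h\to0$,*
$$\omega_\nu(E)\to\omega_\nu(f),\qquad P_d(E)\to P_d(f).$$
*The errors are bounded in terms of $h$, the dimensions and the modulus of continuity of $f$.*

**Proof.** It suffices to pass between the two kinds of cycles by integer chain maps that preserve the degree and raise levels by $o(1)$. In one direction, triangulate the cells.

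In the other direction, first subdivide until all simplices have diameter below $h$. Assign to such a simplex $\sigma$ the smallest grid box $B(\sigma)$ containing it, or $B(\sigma)\cap Z_0$ if $\sigma\subset Z_0$. For small $h$ these subcomplexes are star-shaped, and they decrease on passing to faces. The acyclic carrier theorem [13, §13] gives an augmentation-preserving integer chain map sending each $\sigma$ into its subcomplex. By the same theorem, its composite with triangulation is chain homotopic to the inclusion, compatibly with $Z_0$. So it preserves the degree. Finally, $B(\sigma)$ has diameter $O(h)$. □

## 3. *p*-adic Type Symmetric Duality

Fix $\nu\in\mathcal T$. In the following pair, each piece of a reply is charged the logarithm of the absolute value of its weight.

**Primal Problem (P$_\nu$):**

Minimize $\quad\max_\sigma\big[\max_\sigma f+\log|a_\sigma|_\nu\big]$

subject to $\quad a$ is a reply for $f$ over $\mathbb K_\nu$.

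**Dual Problem (D$_\nu$):**

Maximize $\quad\min_\sigma\big[\min_\sigma f-\log|b_\sigma|_\nu\big]$

subject to $\quad b$ is a reply for $f^*$ over $\mathbb K_\nu$.

The optimal values are $\omega_\nu(f)$ and $-\omega_\nu(f^*)$. Since $f^{**}=f$, the pair is symmetric. At $\nu=0$ and $\nu=(p,\infty)$ the charges vanish, and we recover the field values of [16, 17].

**Theorem 3.1.** *(Strong Duality). For all kernels $f,g$ and all $\nu\in\mathcal T$,*
$$\omega_\nu(f^*)=-\omega_\nu(f),\qquad \omega_\nu(f\oplus g)=\omega_\nu(f)+\omega_\nu(g).$$
*Also, $\omega_\nu(f)$ is continuous in $\nu$.*

**Proof.** Let $L$ be the cellular complex of $[0,1]$ with $q$ equal edges. Let $L'$ be that of $([0,1],\{0,1\})$ with $q+1$ equal edges. Match their cells by
$$\tfrac iq\ \leftrightarrow\ \big[\tfrac i{q+1},\tfrac{i+1}{q+1}\big],\qquad \big[\tfrac{i-1}q,\tfrac iq\big]\ \leftrightarrow\ \tfrac i{q+1}.$$
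This identifies $L^\vee$ with $L'$, up to signs and a shift of dimension. Matched cells intersect.

Use $E=L^{\otimes n}\otimes L'^{\otimes m}$ for $f$, and $L^{\otimes m}\otimes L'^{\otimes n}$ for $f^*$. The second complex is $E^\vee$, up to signs, a shift and the order of factors. Its levels differ from those of $E^\vee$ by $o(1)$ as $q\to\infty$. Lemmas 2.5(ii) and 2.6 give the first identity.

On product grids, the complex of $f\oplus g$ is the tensor product of those of $f$ and $g$. This gives the second identity. Continuity follows from Lemma 2.5(iv), since the convergence in Lemma 2.6 is uniform in $\nu$. □

The next theorem computes these values on a family of examples. Let $\Delta$ be the closed unit disc in $\mathbb C=R^2$. For integers $q\ge2$, put
$$\theta(s)=1-\max\{1-s,0\}^3,\qquad g_q(x,y)=\theta\big(|y-x^q|^2\big)\quad\text{on }\Delta\times\Delta .$$
The kernel $g_q$ is twice continuously differentiable, with values in $[0,1]$.

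**Theorem 3.2.** *Every KKT value of $g_q$ is $0$ or $1$. For every $\alpha>0$,*
$$\omega_\nu(\alpha g_q)=\min\{\alpha,\,-\log|q|_\nu\}.\tag{3.1}$$

**Proof.** Suppose that a KKT point has $0<|y-x^q|<1$. The condition on $y$ gives $|y|=1$ and $x^q=sy$ with $0<s<1$. Then $0<|x|<1$ and $\nabla_xg_q\ne0$, a contradiction.

Any integer reply gives $\omega_\nu(\alpha g_q)\le\alpha$. The disc $\{(x,x^q):x\in\Delta\}$ is an integer cycle of degree $q$ and level $0$. When $|q|_\nu>0$, dividing it by $q$ gives $\omega_\nu(\alpha g_q)\le-\log|q|_\nu$.

For the dual problem, consider the annulus
$$(x,y)=(s\zeta,-\zeta^q),\qquad 0\le s\le1,\quad|\zeta|=1 .$$
On it $g_q=1$. Its boundary at $s=1$ lies in $\partial\Delta\times\Delta$, and its boundary at $s=0$ winds $q$ times around $\{0\}\times\partial\Delta$. Adding $q$ times the suitably oriented disc $\{0\}\times\Delta$ gives a reply for $(\alpha g_q)^*$. Its dual objective value is at least $\min\{\alpha,-\log|q|_\nu\}$. Theorem 3.1 now gives (3.1). □

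## 4. Integer Type Symmetric Duality

We now require integer weights and charge nothing for them.

**Primal Problem (IP):**

Minimize $\quad\max\{f(x,y):(x,y)\in\operatorname{supp}a\}$

subject to $\quad a$ is an integer reply for $f$.

**Dual Problem (ID):**

Maximize $\quad\min\{f(x,y):(y,x)\in\operatorname{supp}b\}$

subject to $\quad b$ is an integer reply for $f^*$.

The optimal values are $P(f)=P_1(f)$ and $D(f)=-P(f^*)$.

**Theorem 4.1.** *(Weak Duality). Let $f$ be a kernel, and let $\Gamma:X\times Y\to R^n$ and $\Gamma':X\times Y\to R^m$ be continuous. For every $\nu\in\mathcal T$,*
$$\min\{f:\Gamma'\in N_Y(y)\}\le D(f)\le\omega_\nu(f)\le P(f)\le\max\{f:-\Gamma\in N_X(x)\}.\tag{4.1}$$

**Proof.** An integer reply satisfies $\ell_\nu(a)\le\ell_0(a)$, so $\omega_\nu(f)\le P(f)$.

The last inequality follows by a continuation argument (compare [4]). The set $A=\{-\Gamma\in N_X(x)\}$ is the solution set of $x=S(x,y)$, where $S=\pi_X(x-\Gamma)$. Identify $Y$ with a ball, and approximate $S$ uniformly by a smooth map $S'$ into the interior of $X$. By Sard's theorem, we may assume that $0$ is a regular value of $x-S'$ and of its restriction over $\partial Y$.

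The zero set is then a compact oriented $m$-manifold with boundary in $Z_0$. Up to sign, its degree is the Brouwer degree of $x\mapsto x-S'(x,y)$, which is one. So it is an integer reply. It lies in any prescribed neighbourhood of $A$ when $S'$ is close to $S$. Hence $P(f)\le\max_Af$.

The first two inequalities follow by applying these arguments to $f^*$ and using Theorem 3.1. □

The next lemma is the main step. It assembles replies that are good at different absolute values into one integer reply, and pays the depth only once.

**Lemma 4.2.** *Let $E$ be a levelled complex with homology in dimension $m$, and let $\beta\ge0$. Suppose that, for every $\nu$, every $m$-dimensional boundary $z$ equals $\partial b$ with $\ell_\nu(b)\le\ell_\nu(z)+\beta$. Then*
$$P_1(E)\le\max_{\nu}\omega_\nu(E)+\beta .$$

**Proof.** Let $c>\max_\nu\omega_\nu(E)$ and $c'=c+\beta$. Fix a prime $p$ and write $\ell_\lambda$ for $\ell_{(p,\lambda)}$. By (2.6) and compactness of $[0,\infty]$, there are $0=\lambda_0<\dots<\lambda_r=\infty$ and rational replies $a_1,\dots,a_r$ such that
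$$\ell_\lambda(a_i)\le c\qquad\text{for all finite }\lambda\in[\lambda_{i-1},\lambda_i].\tag{4.2}$$
For $1\le j<r$, the hypothesis gives a rational chain $b_j$ with
$$a_j-a_{j+1}=\partial b_j,\qquad \ell_{\lambda_j}(b_j)\le c'.$$
Write $b_j=b_j^-+b_j^+$, where $b_j^-$ collects the basis elements of level at most $c'$.

A term $\alpha\sigma$ contributes the affine function $t(\sigma)-\lambda\operatorname{ord}_p\alpha$ to $\ell_\lambda$. For a term of $b_j^-$, this function is at most $c'$ both at $0$ and at $\lambda_j$. For a term of $b_j^+$, it exceeds $c'$ at $0$ and is at most $c'$ at $\lambda_j$, so it is decreasing. Therefore
$$\ell_\lambda(b_j^-)\le c'\quad(\lambda\le\lambda_j),\qquad \ell_\lambda(b_j^+)\le c'\quad(\lambda\ge\lambda_j).\tag{4.3}$$

Consider the reply
$$a=a_i+\sum_{j<i}\partial b_j^+-\sum_{j\ge i}\partial b_j^- .\tag{4.4}$$
It does not depend on $i$, because the expressions for $i$ and $i+1$ differ by $a_i-a_{i+1}-\partial b_i=0$. Given a finite $\lambda$, choose $i$ with $\lambda\in[\lambda_{i-1},\lambda_i]$. Then (4.2)–(4.4) give $\ell_\lambda(a)\le c'$.

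Taking $\lambda=0$ shows that all levels in $a$ are at most $c'$. Letting $\lambda\to\infty$ shows that no denominator of $a$ is divisible by $p$. Clearing denominators gives an integer cycle with $\ell_0\le c'$ whose degree is prime to $p$.

The degrees of the integer cycles with $\ell_0\le c'$ form a subgroup of $\mathbb Z$. It lies in no $p\mathbb Z$, so it contains $1$. Thus $P_1(E)\le c+\beta$, and the result follows by decreasing $c$. □

**Theorem 4.3.** *(Strong Duality up to a Bounded Error). Let $X_i$, $Y_i$ and $V\subset R^k$ be bodies, where $k\ge0$. Let $f_i$ be continuous on $X_i\times Y_i\times V$, with $\operatorname{osc}f_i(\cdot,\cdot,v)\le\rho$ for all $i$ and $v$. Put*
$$F\big(x,(y,v)\big)=\sum_{i=1}^Nf_i(x_i,y_i,v),\qquad M=\max_{\nu\in\mathcal T,\ v\in V}\ \sum_{i=1}^N\omega_\nu\big(f_i(\cdot,\cdot,v)\big).$$
*Then*
$$M\le P(F)\le M+(k+1)\rho .\tag{4.5}$$

**Proof.** The maximum exists by Theorem 3.1, the Lipschitz property of $\omega_\nu$, and compactness.

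Choose grids as in Lemma 2.6. Let $E$ be the tensor product of the cellular complexes of the $N$ blocks, with homology in dimension $m$. Let $W$ be the cellular complex of $(V,\partial V)$, with its $k$-cells oriented coherently. For a cell $\kappa$ of $W$, let $E^\kappa$ be $E$ with levels
$$t_\kappa(\sigma_1\otimes\dots\otimes\sigma_N)=\sum_i\max_{\sigma_i\times\kappa}f_i .$$
The levels of each factor vary by at most $\rho$. By Lemma 2.5(i) and (iii), $E^\kappa$ has depth at most $\rho$.

Give $E\otimes W$ the levels $t(\sigma\otimes\kappa)=t_\kappa(\sigma)$. Let $M'$ be the maximum of $\omega_\nu(E^\kappa)$ over all $\nu$ and all $k$-cells $\kappa$. By Lemmas 2.5(ii) and 2.6 and uniform continuity, $M'\to M$ and $P_1(E\otimes W)\to P(F)$ as the mesh tends to zero. It therefore suffices to prove
$$M'\le P_1(E\otimes W)\le M'+(k+1)\rho.\tag{4.6}$$

Write a chain as $a=\sum a_\kappa\otimes\kappa$, and call the $a_\kappa$ its components. If $a$ is an $(m+k)$-cycle, its components on $k$-cells are $m$-cycles. Applying $\varphi_0\otimes1$ shows that each of them has the same degree as $a$. This proves the first inequality in (4.6).

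For the second, introduce the levels
$$t'(\sigma\otimes\kappa)=t_\kappa(\sigma)-\rho\,(k-\dim\kappa).$$
They again define a levelled complex. Fix $\nu$, and let $\ell'$ be the corresponding function (2.2).

*Claim.* Let $z$ be a homogeneous cycle whose components have dimension at least $m$, and suppose that $\varphi_0$ vanishes on them. Then $z=\partial b$, where $\ell'(b)\le\ell'(z)+\rho$ and the components of $b$ have dimension greater than $m$.

To prove this, let $j$ be the largest dimension of a cell with $z_\kappa\ne0$. For $\dim\kappa=j$, the component $z_\kappa$ is a cycle, and hence a boundary by (2.4). Write $z_\kappa=\partial b_\kappa$ using the depth bound in $E^\kappa$. The chain $b^{(j)}=\sum_{\dim\kappa=j} b_\kappa\otimes\kappa$ satisfies $\ell'(b^{(j)})\le\ell'(z)+\rho$.

Passing from $\kappa$ to a facet lowers $t'$ by at least $\rho$, so $\ell'(b_\kappa\otimes\partial\kappa)\le\ell'(z)$. Hence $\ell'(z-\partial b^{(j)})\le\ell'(z)$. This cycle involves only cells of dimension below $j$, and its components have dimension greater than $m$. Induction on $j$ proves the claim.

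The claim applies to every $(m+k)$-dimensional boundary. So the levels $t'$ satisfy the hypothesis of Lemma 4.2 with $\beta=\rho$.

Next, for each $k$-cell choose an optimal reply $e_\kappa$ in $E^\kappa$ over $\mathbb K_\nu$, and put $a^0=\sum e_\kappa\otimes\kappa$. Then
$$\ell'(a^0)\le M',\qquad \ell'(\partial a^0)\le M'-\rho .$$
Each component of $\partial a^0$ is a difference of two replies. The claim gives $\partial a^0=\partial b$, where $\ell'(b)\le M'$ and $b$ has no component on a $k$-cell. Thus $a^0-b$ is a reply with $\ell'\le M'$.

This holds for every $\nu$. By Lemma 4.2, the integer value for the levels $t'$ is at most $M'+\rho$. Since $t\le t'+k\rho$, (4.6) follows. □

**Corollary 4.4.** *(Duality Gap). Let $F=f_1\oplus\dots\oplus f_N$ with $\operatorname{osc}f_i\le\rho$, and put $\Omega(\nu)=\sum_i\omega_\nu(f_i)$. Then*
$$\max\Omega\le P(F)\le\max\Omega+\rho,\qquad \min\Omega-\rho\le D(F)\le\min\Omega .$$
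*In particular, the gap of $N$ copies of a kernel $f$ either stays at most $2\operatorname{osc}f$ or grows linearly in $N$.*

**Proof.** Apply Theorem 4.3 with $k=0$ to $F$ and $F^*$, and use Theorem 3.1. □

A large gap forces many KKT points, even after an arbitrary bounded interaction is added. The use of multiples of a homology class to find critical values appears in [8, Remark 1.3.5].

**Theorem 4.5.** *Let $F$ be as in Corollary 4.4. Let $G$ have the form (2.1), with $|G-F|\le\delta$ on the domain of $F$. Then every number in $[D(F),P(F)]$, and hence every number in $[\min\Omega,\max\Omega]$, lies within $\delta+\rho/2$ of a KKT value of $G$.*

**Proof.** We first show, by a deformation argument, that $c=P_d(G)$ is a KKT value. Suppose that $G$ is smooth, and consider
$$\xi=\big(\pi_X(x-\nabla_xG)-x,\ \ y-\pi_Y(y+\nabla_yG)\big).$$
This field is locally Lipschitz with linear growth. On $X\times Y$ it satisfies $\nabla G^T\xi\le-|\xi|^2$, and its zeros there are the KKT points.

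Consider a trajectory starting in $X\times Y$. Variation of constants shows that $x(s)$ stays in $X$. For $s<s'$, it also expresses $y(s)$ as a convex combination of $y(s')$, with positive weight, and a point of $Y$. So $y(s)$ cannot enter the interior of $Y$ from its complement. Thus $\Psi_s=(x(s),\pi_Yy(s))$ is a homotopy of maps of the pair $(X\times Y,Z_0)$.

If $c$ is not a KKT value, there is $\varepsilon>0$ such that $|\xi|^2\ge\varepsilon$ at all points of $X\times Y$ with $|G-c|\le\varepsilon$. Then $\Psi_2$ maps $\{G\le c+\varepsilon\}$ into $Z_0\cup\{G\le c-\varepsilon\}$. Apply $\Psi_2$ to an integer cycle of degree $d$ with $\ell_0<c+\varepsilon$, and subdivide finely. Every simplex not contained in $Z_0$ now has level below $c$, a contradiction.

For general $G$, mollify the three terms of (2.1). The values $P_d$ converge. Along a subsequence the corresponding KKT points converge, and the gradients of the mollified support functions converge to subgradients. So $P_d(G)$ is again a KKT value.

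Next we show that, for every prime $p$,
$$P_{pd}(F)\le P_d(F)\le P_{pd}(F)+\rho.\tag{4.7}$$
The first inequality follows by multiplying cycles by $p$. For the second, work on a product grid, whose complex has depth at most $\rho$. An integer cycle $a$ of degree $pd$ is a boundary modulo $p$. So $a\equiv\partial b\pmod p$ for an integer chain $b$ with $\ell_0(b)\le\ell_0(a)+\rho$. Then $(a-\partial b)/p$ is an integer cycle of degree $d$, and Lemma 2.6 gives (4.7).

Choose $1=d_0,d_1,\dots$ with prime successive quotients, such that every positive integer divides some $d_j$. Then $P_{d_j}(F)$ decreases from $P(F)$ to $\omega_0(F)$ in steps of at most $\rho$. Each $P_{d_j}(F)$ is within $\delta$ of the KKT value $P_{d_j}(G)$. Since the KKT values form a closed set, the assertion holds on $[\omega_0(F),P(F)]$. The same argument for $F^*$ and $G^*$ covers $[D(F),\omega_0(F)]$. □

The next theorem is a converse to Theorems 3.1 and 4.1. The absolute values account for every additive way of closing the gap.

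**Theorem 4.6.** *(Converse). Suppose that $\Lambda$ assigns a real number to every kernel, with*
$$\Lambda(f\oplus g)=\Lambda(f)+\Lambda(g),\qquad D(f)\le\Lambda(f)\le P(f).$$
*Then there is a unique Borel probability measure $\mu$ on $\mathcal T$ such that $\Lambda(f)=\int\omega_\nu(f)\,d\mu(\nu)$ for all $f$. Every such integral has both properties.*

**Proof.** Write $\hat f(\nu)=\omega_\nu(f)$. Apply Corollary 4.4 to $N$ copies of $f$, divide by $N$, and let $N\to\infty$. This gives
$$\min\hat f\le\Lambda(f)\le\max\hat f.\tag{4.8}$$
Applied to $g\oplus g^*$, it gives $\Lambda(g^*)=-\Lambda(g)$. Applied to $f\oplus g^*$, it then gives $|\Lambda(f)-\Lambda(g)|\le\|\hat f-\hat g\|_\infty$. So $\Lambda$ defines an additive Lipschitz map on the subgroup $\{\hat f\}$ of $C(\mathcal T)$.

This subgroup contains the constants. By (3.1), for every $p$ and $\alpha>0$ it contains the function equal to $\min\{\alpha,\lambda\}$ on the arc of $p$ and to zero elsewhere. Integer combinations of these functions give ramps of any height and arbitrarily small width, at any finite position on an arc.

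A continuous function on $\mathcal T$ is nearly constant outside finitely many arcs. On each remaining arc it is approximated by a finite sum of such ramps and a constant. Hence the subgroup is dense.

Therefore $\Lambda$ extends uniquely to a continuous additive, and thus linear, functional on $C(\mathcal T)$. By (4.8), this functional is positive and takes the value $1$ at $1$. The Riesz representation theorem gives $\mu$. The last assertion follows from Theorems 3.1 and 4.1. □

### 4.1. Self Duality

Let $X=Y$ and $f(x,y)=-f(y,x)$. Then $f^*=f$, so both pairs are self-dual and $\omega_\nu(f)=0$ for all $\nu$. The diagonal is an integer reply of level zero, so also $P(f)=D(f)=0$.

For a general kernel, Corollary 4.4 identifies when large sums behave in this way. The values $P$ and $D$ of $N$ copies of $f$ both remain bounded if and only if $\omega_\nu(f)=0$ for all $\nu$. In that case both lie in $[-\operatorname{osc}f,\operatorname{osc}f]$.

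## 5. Special Cases

**(1) Mond–Weir type models.** On the nonnegative orthant, the condition $-\Gamma\in N_X(x)$ reads $\Gamma\ge0$, $x^T\Gamma\le0$. These are constraints (4.5) and (4.6) of [7] when, in the notation there, $\Gamma=\nabla_xf+w+\nabla_rg$. Our inequality (4.1) applies to the same conditions on bodies, for any continuous choice of $w$ and $r$. No such choice of higher-order terms can bring the two outer bounds in (4.1) closer than $P(f)-D(f)$.

For $f\in C^1$, $\Gamma=\nabla_xf$ and $\Gamma'=\nabla_yf$, those bounds are the optimal values of the first-order Mond–Weir primal and dual. Whenever an invexity hypothesis gives weak duality for that pair, all five terms of (4.1) are equal.

**(2) Lagrangian duality.** In Theorem 4.3, suppose that there are no variables $y_i$ and that each $f_i$ is affine in $v$. Then $\omega_\nu(f_i(\cdot,v))=\min f_i(\cdot,v)$ for all $\nu$. Taking $\Gamma'=\nabla_vF$ in (4.1) gives
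$$\min_x\max_vF-\max_v\min_xF\le(k+1)\rho .$$
This is an estimate of Aubin–Ekeland type [1], with the oscillation in place of their finer measure of nonconvexity.

**(3) Field values do not suffice.** Let $f=g_4\oplus g_2^*$. By Theorems 3.1 and 3.2, $\omega_\nu(f)$ vanishes on the arcs of odd primes, and
$$\omega_{(2,\lambda)}(f)=\min\{1,2\lambda\}-\min\{1,\lambda\}.$$
So the classical values over $\mathbb Q$ and over every $\mathbb F_p$ are zero. The maximum is $1/2$, attained at $\lambda=1/2$.

The sum $F_N$ of $N$ copies of $f$ has $2N$ blocks of oscillation one. Corollary 4.4 gives
$$\frac N2\le P(F_N)\le\frac N2+1,\qquad -1\le D(F_N)\le0 .$$
The limit $1/2$ of $P(F_N)/N$ is not a KKT value of $f$, since these are integers. By Theorem 4.5, every $G$ of the form (2.1) with $|G-F_N|\le\delta$ has at least $N/(2+4\delta)$ distinct KKT values.

**(4) The constant $k+1$ is best possible.** On $[-1,1]^2$, let
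$$A=(\{-1\}\times[-1,0])\cup(\{1\}\times[0,1]),\qquad h(x,v)=\theta\big(16\operatorname{dist}((x,v),A)^2\big).$$
Then $h\in C^1$, $0\le h\le1$, and $\min_xh(x,v)=0$ for every $v$. Wherever $0<h<1$, some interior coordinate has a nonzero partial derivative. So the KKT values of $h$ lie in $\{0,1\}$. The maximizer's reply $v=-x$ stays in $\{h=1\}$, so $\omega_\nu(h)=1$ for all $\nu$.

For $j\ge1$, let
$$F=g_{2^{j+1}}\oplus g_{2^j}^*\oplus h\oplus\dots\oplus h,$$
with $k$ copies of $h$, whose variables $v$ are taken as the linking variables. Theorem 4.3 applies with $\rho=1$ and
$$M=\max_{\lambda\ge0}\big[\min\{1,(j+1)\lambda\}-\min\{1,j\lambda\}\big]=\frac1{j+1}.$$
Theorems 3.1 and 4.1 give $P(F)\ge k+1/(j+1)$. By the proof of Theorem 4.5, $P(F)$ is a KKT value of $F$, and hence an integer. Thus
$$P(F)-M\ge k+1-\frac1{j+1}.$$
Letting $j\to\infty$ shows that $k+1$ cannot be replaced by a smaller constant in (4.5).
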